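# Half a Step of Look-Ahead: When Momentum Accelerates Muon and Lion in River-Valley Loss Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a river-valley loss landscape, heavy-ball momentum accelerates gradient descent by making learning rates of order $1/(1-\beta)$ tolerable. That argument does not extend to Muon, Lion or Signum. Their updates are discontinuous, and their standard guarantees deteriorate as $\beta$ grows. We show that for these optimizers acceleration depends on the number $\alpha$ of steps by which the momentum is extrapolated before its sign is taken, and that the threshold is exactly $\alpha=1/2$.

Muon with its default Nesterov momentum and Lion with its default parameters both have $\alpha>1/2$. For such $\alpha$, learning rates of order $1/(1-\beta)$ are tolerable on slowly spinning, non-convex rivers of any dimension. The iterates then descend the river at the full rate of spectral steepest descent, and the order $1/(1-\beta)$ is optimal. Heavy-ball momentum has $\alpha=0$. For every $\alpha<1/2$, a single quadratic valley limits the guaranteed speed to a constant multiple of that of plain gradient descent, whatever the learning rate and $\beta$. The proof rests on a dissipation inequality for chattering matrix-sign dynamics, obtained from ergodic theory and semialgebraic geometry.

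## 1 Introduction

The river-valley model of Wen et al. (2025) describes a pretraining loss as a steep valley whose floor, the river, descends slowly. Long-run progress is progress along the river. Lu et al. (2026) explain the role of momentum in this model. Heavy-ball momentum multiplies the largest tolerable learning rate of gradient descent (GD) by about $(1+\beta)/(1-\beta)$, and the speed along the river is proportional to the learning rate. They name Muon as a target for future analysis.

Muon (Jordan et al., 2024), Lion (Chen et al., 2023) and Signum (Bernstein et al., 2018) raise a different problem. They step along the matrix sign or the entrywise sign of a momentum, so their steps do not shrink near the river. A learning rate that is too large does not make them blow up. It can make them spend every step crossing the valley. There is also no equilibrium at which to linearize.

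These methods differ in a detail that looks minor. Signum takes the sign of the momentum itself, while Muon and Lion first mix in a little more of the current gradient. This leads to the following questions.

> *Does momentum let Muon and Lion travel faster along the river, and by how much?*
> *Does the form of the momentum matter?*

### 1.1 Our Contributions

All three optimizers are instances of

$$
m_{k+1}=\beta m_k+(1-\beta)\nabla L(w_k),\qquad z_k=m_{k+1}+\alpha(m_{k+1}-m_k),\qquad w_{k+1}=w_k-\eta\,\mathrm{msign}(z_k). \tag{1}
$$

We call $\alpha\ge0$ the *look-ahead*.

**Acceleration above half a step.** For $\alpha>1/2$, iteration (1) tracks a curved river at learning rates up to $c/(1-\beta)$. Up to an arbitrarily small error, its rate of descent is the best possible for steps of size $\eta$ along the river (Theorem 4.1). We assume no relation between the Hessian and the matrix structure of the parameters.

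**No guaranteed acceleration below half a step.** For $\alpha<1/2$, one quadratic valley has, for every $\eta$ and $\beta$, trajectories that are at most a constant factor faster than GD. With heavy-ball momentum, a run started at rest near the river can even climb the walls, with linearly growing peak loss (Theorem 4.2). The best guaranteed speed on this valley therefore jumps from $O(1)$ to $\Theta(1/(1-\beta))$ as $\alpha$ crosses $1/2$ (Corollary 4.3).

**A tool for discontinuous momentum methods.** Rapid switching of the sign produces discretization errors as large as the dissipation we need to detect. Lemma 5.1 shows that these errors cancel on average. Its proof uses compactness, so the constant $c$ is not explicit. For straight rivers and large look-ahead we also give a fully explicit bound (Theorem 4.4).

**Paper outline.** Section 2 sets up the model and Section 3 reviews the existing guarantees. Section 4 states the results and Section 5 explains the argument. The appendices contain complete proofs.

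### 1.2 Related Works

**River-valley landscapes.** The closest work is Lu et al. (2026). The landscape and the projection onto the river come from that paper and from Wen et al. (2025). Shen et al. (2026) study Muon through a river-valley decomposition of a sensing model. The preprint arXiv:2612.12284 computes a two-step cycle of normalized descent in a planar valley, along which progress is independent of the step length. Cohen et al. (2025) and Regis and Chewi (2026) give continuous-time models of oscillating adaptive optimizers.

**Theory of Muon and Lion.** The usual analysis treats the momentum as an estimate of the current gradient (Cutkosky and Mehta, 2020; Kovalev, 2025; Pethick et al., 2025). In that analysis momentum helps only by averaging noise. Our energy is a discrete relative of the Lyapunov function of Chen et al. (2024, 2025). In their continuous-time dynamics every nonnegative look-ahead is dissipative, so the threshold $1/2$ does not appear.

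**Heavy ball and Nesterov momentum.** The damping effect of Nesterov's gradient correction is well known (Shi et al., 2022). Goujaud et al. (2023) use cycles to rule out heavy-ball acceleration on smooth strongly convex functions. Wang et al. (2026) compare the two momenta in large-batch training. These works concern updates that are linear in the gradients.

**Switching systems.** For a scalar quadratic and $\beta\to1$, iteration (1) becomes a second-order sigma-delta modulator (Candy, 1985). See Yılmaz (2002) for the stability of such scalar modulators, and Feely and Chua (1991) for the locking caused by leaky integrators. Arnold and Zharnitsky (2015) find unbounded energy growth in a related switching system. Bolte et al. (2020) use limits of empirical measures to study oscillations of the subgradient method. The proof of Theorem 4.4 uses a multiplier in the manner of Zames and Falb (1968).

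## 2 Preliminaries

**Notations.** The parameter is a finite list of matrices, viewed as one block-diagonal matrix. These matrices form a space $\mathcal E$ of dimension $d$ with the trace inner product. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $H^+$ for the pseudoinverse.

If $u=U\Sigma V^\top$ is a singular value decomposition that keeps only the positive singular values, then $\mathrm{msign}(u)=UV^\top$. We will often use

$$
\langle \mathrm{msign}(u),u\rangle=\|u\|_*=\max_{\|q\|\le1}\langle q,u\rangle . \tag{2}
$$

When all blocks are $1\times1$, $\mathrm{msign}$ is the entrywise sign.

### 2.1 River-Valley Loss Landscape: Setup and Assumptions

Fix positive constants $\gamma\le\gamma_{\max}$, $g_{\max}$ and $r_0\le\gamma/8$. We regard them as being of order one. The small parameter is $\kappa\in(0,\gamma/8]$.

**Assumption 2.1 (River-valley landscape).** The loss $L:\mathcal E\to\mathbb R$ is $C^3$. There is a nonempty closed set $\mathcal M$, with neighborhood $\mathcal U=\{w:\mathrm{dist}(w,\mathcal M)<r_0/\kappa\}$, such that the following hold.

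1. **Eigengap and slope.** On $\mathcal M$, the spectrum of $\nabla^2L$ lies in $[-\kappa,\kappa]\cup[\gamma,\gamma_{\max}]$, and $|\nabla L|\le g_{\max}$.
2. **Slow spinning.** On $\mathcal U$, the operator norm of $\nabla^3L$ is at most $\kappa$.
3. **The river.** $\mathcal M=\{w\in\mathcal U:P_{\rm s}(w)\nabla L(w)=0\}$, where $P_{\rm s}(w)$ projects onto the Hessian eigenvectors with eigenvalue above $\gamma/2$.

We write $P_{\rm f}=I-P_{\rm s}$. Compared with Lu et al. (2026), we allow any number of flat directions and use one parameter for both flatness and spinning. We also take a wider neighborhood and bound the gradient only on the river, because steps of size $\eta\gg1$ reach far up the walls.

The *projection* $\Phi(w)\in\mathcal M$ is the limit of the flow $\dot\phi=-P_{\rm s}(\phi)\nabla L(\phi)$ started at $w$. The *slope* of the river at $x\in\mathcal M$, measured in the optimizer's norm, is

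$$
G(x)=\max\{\langle\nabla L(x),s\rangle:\ P_{\rm s}(x)s=0,\ \|s\|\le1\}.
$$

To first order, $\eta G(x)$ is the largest decrease available from a step of spectral norm $\eta$ along the river.

**Examples.** A *straight valley* is a loss $\frac12\langle w,Hw\rangle+\langle b,w\rangle$ with $H\succeq0$ and $Hb=0$. It satisfies the assumption for arbitrarily small $\kappa$. The non-convex loss $(w^2-a^{-1}\sin(aw^1))^2-w^1$, where superscripts denote coordinates, satisfies it with $\kappa=O(a)$ for small $a$.

### 2.2 Muon, Lion and Signum

The three standard forms of momentum correspond to the following look-aheads.

| Method | $z_k$ | $\alpha$ |
|---|---|---|
| Signum, heavy-ball Muon | $m_{k+1}$ | $0$ |
| Muon with Nesterov momentum | $\beta m_{k+1}+(1-\beta)\nabla L(w_k)$ | $\beta$ |
| Lion, with $\beta_2=\beta$ | $\beta_1m_k+(1-\beta_1)\nabla L(w_k)$ | $\frac{1-\beta_1}{1-\beta_2}-1$ |

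Lion's defaults $(0.9,0.99)$ give $\alpha=9$. Throughout, $\beta\in[0,1)$, and the gradients and matrix signs are exact.

**Definition 2.2.** For $R\ge1$, an initial state is *$R$-admissible* if
$$|m_0|\le R\qquad\text{and}\qquad \mathrm{dist}(w_0,\mathcal M)^2\le \frac{R\eta}{1-\beta}.$$

The initialization of Lu et al., $w_0\in\mathcal M$ and $m_0=0$, is $1$-admissible.

## 3 Review: What Do Existing Analyses Give?

Plain GD tracks the river at learning rates up to about $2/\gamma_{\max}$, so it lowers the loss along the river by $O(1)$ per step. Lu et al. (2026) prove that heavy-ball momentum raises this limit by about $(1+\beta)/(1-\beta)$, for $\beta\le0.99$ and a sufficiently flat and slowly spinning river. Their proof perturbs a stable linear recursion in the sharp directions.

For (1), the usual argument bounds $\|z_k-\nabla L(w_k)\|_*$ by $O(\eta/(1-\beta))$. It certifies descent when this error is smaller than the slope, which requires $\eta\lesssim1-\beta$. The range suggested by GD is $\eta\lesssim1/(1-\beta)$. At the top of that range the gradient is typically dominated by the walls, and the momentum does not approximate it.

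## 4 Analysis of Muon and Lion in the River-Valley

### 4.1 Main Theory: The Half-Step Threshold

**Theorem 4.1 (Acceleration for $\alpha>1/2$).** Fix the block shapes, the constants $\gamma,\gamma_{\max},g_{\max},r_0$, and numbers $\frac12<\alpha_-\le\alpha_+$. There is a constant $C$, and for each $\delta>0$ a constant $c>0$, with the following property.

Let $L$ satisfy Assumption 2.1, let $\alpha\in[\alpha_-,\alpha_+]$, and suppose that

$$
1\le R\le\eta\le\frac{c}{1-\beta},\qquad \kappa\eta R\le c(1-\beta). \tag{3}
$$

Run (1) from any $R$-admissible state. Then $x_k=\Phi(w_k)$ is defined for all $k$, and the following hold.

1. **The iterates stay near the river.** For all $k$,
$$|w_k-x_k|^2\le \frac{CR\eta}{1-\beta}.$$
2. **They descend it at full speed.** For all $k\ge\frac{\log R}{1-\beta}$ and $N\ge\frac1{c(1-\beta)}$,
$$
\Big|L(x_k)-L(x_{k+N})-\eta\sum_{j=k}^{k+N-1}G(x_j)\Big|\le\delta\eta N .
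$$

For the converse, suppose that $\mathcal E$ has two entries $w^1,w^2$ in different rows and different columns. This excludes only a parameter that is a single vector. Define

$$
L_0(w)=\tfrac14(w^1-w^2)^2+w^1+w^2+\tfrac12\sum(\text{other entries})^2 .
$$

This is a straight valley with $\gamma=\gamma_{\max}=1$ and $G=2$. At stable learning rates, GD lowers $L_0$ by up to $4$ per step in the long run. Define the *speed* of a trajectory as $\liminf_{N}(L(w_0)-L(w_N))/N$.

**Theorem 4.2 (Limits of acceleration).** There are absolute constants $C,c>0$ such that the following hold for (1) on $L_0$.

1. For every $\alpha\ge0$ and $\eta>\max\big\{2,\frac{2(1+\beta)}{(1+2\alpha)(1-\beta)}\big\}$, some $\eta$-admissible state has speed zero.
2. For every $\alpha\in[0,\frac12)$, every $\beta$ and every $\eta\ge1$, some $\eta$-admissible state has speed at most $C(1-2\alpha)^{-4}$.
3. Let $\alpha=0$ and $\eta>64/\sqrt{1-\beta}$. Some $\eta$-admissible state with $m_0=0$ has speed zero.
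4. Let $\alpha=0$. From $m_0=0$ and a suitable $w_0$ within distance $\eta$ of the river,
$$L_0(w_k)=L_0(w_0)+\tfrac12\eta^2k$$
at every triangular number $k\le c\min\{\eta^2,1/(1-\beta)\}$.

For the entrywise sign on $\mathbb R^2$, the states in items 1 and 2 include a nonempty open set.

Let $\mathsf S(\alpha,\beta)$ be the best speed that tuning can guarantee on $L_0$. That is, take the infimum of the speed over $\eta$-admissible states, and then the supremum over $\eta\ge1$.

**Corollary 4.3 (The threshold).** As $\beta\to1$,
$$
\mathsf S(\alpha,\beta)=O(1)\quad\text{if }\alpha<\tfrac12,\qquad\qquad \mathsf S(\alpha,\beta)=\Theta\Big(\frac1{1-\beta}\Big)\quad\text{if }\alpha>\tfrac12 .
$$
The second estimate also holds for Nesterov's choice $\alpha=\beta$.

*Proof.* The first estimate is item 2 of Theorem 4.2. The speed never exceeds $2\eta$, so item 1 gives the upper bound in the second. For the lower bound, apply Theorem 4.1 with $\delta=1$, $R=\eta=c/(1-\beta)$ and $\kappa$ small enough. ∎

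A larger look-ahead gives explicit constants.

**Theorem 4.4 (An explicit bound).** Let $L$ be a straight valley with $H\neq0$, and let $\gamma_*,\Gamma_*>0$ satisfy
$$\gamma_*\min_{s\in\ker H}\|x-s\|^2\le\langle x,Hx\rangle\le\Gamma_*\|x\|^2\quad\text{for all }x .$$
If $\alpha>1$ and $(1+\alpha)(1-\beta)\le1$, then from every initial state the speed is at least
$$
\eta G\Big(1-\sqrt{\frac{8\Gamma_*}{\gamma_*(1+\alpha)}}\Big)-2(1+\alpha)^3(1-\beta)\,\eta^2\,\Gamma_* .
$$

For example, $1+\alpha=32\Gamma_*/\gamma_*$ gives speed at least $\eta G/4$ whenever $\eta\le G/\big(8(1+\alpha)^3\Gamma_*(1-\beta)\big)$.

### 4.2 Theoretical Predictions

**Momentum accelerates Muon without any noise to average.** With Nesterov momentum, the tolerable learning rate grows like $1/(1-\beta)$. At a tolerable learning rate the rate of descent is $\eta G$ to leading order, whatever $\beta$ is. The mechanism that Lu et al. identified for GD therefore survives the matrix sign.

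**The form of the momentum matters.** For GD on a quadratic, heavy-ball and Nesterov momentum have stability limits of the same order. After the matrix sign is applied, their guaranteed speeds differ by a factor of order at least $1/(1-\beta)$. For Lion, the condition $\alpha>\frac12$ reads
$$1-\beta_1>\tfrac32(1-\beta_2).$$

**The gain grows as the river straightens.** In Theorem 4.1 take $R=1$, $1-\beta=\sqrt\kappa$ and $\eta=c/\sqrt\kappa$, with $\kappa$ small. Where the slope is of order one, the speed-up over GD is of order $\kappa^{-1/2}$. The iterates stay within $O(1)$ step lengths of the river.

## 5 Proof Outline, Key Challenges, and Technical Novelty

### 5.1 Proof Outline and Key Challenges

Set
$$\epsilon=1-\beta,\qquad u_k=\frac{z_k}{\epsilon\eta},\qquad g_k=\frac{\nabla L(w_k)}\eta,\qquad q_k=\mathrm{msign}(u_k).$$
For $k\ge1$, iteration (1) gives

$$
u_k=\beta u_{k-1}+g_k+\alpha(g_k-g_{k-1}). \tag{4}
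$$

Consider first a straight valley, where $g_{k+1}=g_k-Hq_k$. Define the energy and the *switching loss* by
$$E_k=\|u_k\|_*+\tfrac12\langle g_{k+1},H^+g_{k+1}\rangle,\qquad D_k=\langle q_{k-1}-q_k,u_{k-1}\rangle .$$
By (2), $D_k\ge0$. Pairing (4) with $q_k$ gives

$$
E_k-E_{k-1}=\frac{\langle q_k,b\rangle-\|z_{k-1}\|_*}{\eta}+\Big[\tfrac12\langle q_k,Hq_k\rangle-\alpha\langle q_k,Hq_{k-1}\rangle\Big]-\beta D_k. \tag{5}
$$

If $q_k\approx q_{k-1}$, the bracket is about $-(\alpha-\frac12)\langle q_k,Hq_k\rangle$. This is the source of the threshold.

Near the river, however, the small singular directions of $u_k$ switch rapidly, or *chatter*. The bracket is then positive and of order one. We must show that $D_k$ absorbs this contribution, without knowing the switching pattern and while the singular vectors rotate.

### 5.2 Key Lemma and Technical Novelty

Write $\Delta^2u_k=u_{k+1}-2u_k+u_{k-1}$.

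**Lemma 5.1 (Chattering adds no energy).** Fix $\mathcal E$, $\Gamma>0$, $\alpha_+\ge\frac12$ and $\delta'>0$. There is an integer $T$ with the following property. Let $0\preceq H\preceq\Gamma I$ and $\alpha\in[\frac12,\alpha_+]$. Suppose that $u_0,\dots,u_T\in\mathcal E$ and $q_k=\mathrm{msign}(u_k)$ satisfy

$$
\big|\Delta^2u_k+H\big((1+\alpha)q_k-\alpha q_{k-1}\big)\big|\le1/T\qquad(1\le k<T). \tag{6}
$$

Then, with $\bar q=\frac1T\sum_{k=1}^Tq_k$,

$$
\frac1T\sum_{k=1}^T\Big[\tfrac12\langle q_k,Hq_k\rangle-\alpha\langle q_k,Hq_{k-1}\rangle-D_k\Big]\le\delta'-\big(\alpha-\tfrac12\big)\langle\bar q,H\bar q\rangle. \tag{7}
$$

The lemma assumes no bound on $u_k$. To prove it, we pass to a stationary limit in which some singular values are infinite.

Over a bounded number of steps, $u_k$ stays within bounded distance of a straight line. Along any line, the large and small singular parts of a matrix can oscillate only boundedly often, because they are semialgebraic functions. A stationary process with that property is constant. This confines the chatter to a fixed subspace, where it satisfies its own copy of (5) and balances its own energy.

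Given the lemma, any sustained motion across the valley dissipates energy. This keeps the iterates near the river and forces the block averages $\bar q$ to point along it. By (2), $\bar q$ nearly maximizes $\langle\cdot,z_k\rangle$, and the flat component of $z_k$ is close to the gradient on the river. Hence $\bar q$ is nearly the steepest direction along the river.

## 6 Conclusions

Momentum accelerates Muon and Lion along a river by a factor of order $1/(1-\beta)$ when it looks more than half a step ahead. With less look-ahead, only a bounded gain can be guaranteed.

Several questions remain. The constant in Theorem 4.1 may depend on the dimension, and we have not estimated it. The case $\alpha=\frac12$ is not settled. Theorem 4.2 concerns particular initial states and does not determine the behavior from a random start. Gradient noise and inexact orthogonalization are not covered.

## Appendix A. Proof of the Key Lemma

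### A.1 Two Standard Facts and a Perturbation Lemma

**(F1)** (Davis and Kahan, 1970.) Suppose that two symmetric matrices differ by $Z$ and neither has an eigenvalue in $(a,a+\ell)$. Then their spectral projectors for $(a,\infty)$ differ in norm by at most $2\|Z\|/\ell$.

**(F2)** (van den Dries, 1998, Chapter 3.) If $\mathcal S\subset\mathbb R^p\times\mathbb R$ is semialgebraic, the number of connected components of $\{t:(\xi,t)\in\mathcal S\}$ is bounded uniformly in $\xi$.

Write $u=\sum_i\sigma_iY_i$, using a thin singular value decomposition of each block with zero singular values included. The $Y_i\in\mathcal E$ have rank one and norm one. Their row spaces are mutually orthogonal, as are their column spaces. For $a>0$, define

$$
Q_a(u)=\sum_{\sigma_i>a}Y_i,\qquad e_a(u)=\sum_{\sigma_i\le a}\sigma_iY_i .
$$

These do not depend on the choice of decomposition. By the Tarski–Seidenberg theorem, they are semialgebraic in $(a,u)$. Below, a hat marks a term of a sequence whose index is suppressed.

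**Lemma A.1.** Let $\hat u=\sum\hat\sigma_i\hat Y_i$ with $\hat\sigma_i\to\sigma_i\in[0,\infty]$ and $\hat Y_i\to Y_i$. Let $\hat y\to y$, and put

$$
Q=\sum_{\sigma_i=\infty}Y_i,\qquad e=\sum_{\sigma_i<\infty}\sigma_iY_i,\qquad \Pi x=(I-QQ^\top)\,x\,(I-Q^\top Q). \tag{8}
$$

Then for every $a>\|e\|+\|y\|$,
$$Q_a(\hat u-\hat y)\to Q\qquad\text{and}\qquad e_a(\hat u-\hat y)\to e-\Pi y.$$

*Proof.* Split $\hat u=\hat v+\hat e$ according to whether $\sigma_i$ is infinite or finite. By Weyl's inequality, each ordered singular value of $\hat u$ and of $\hat u-\hat y$ either tends to infinity or is eventually below $a$.

The spectral projector of $\left(\begin{smallmatrix}0&u\\u^\top&0\end{smallmatrix}\right)$ for $(a,\infty)$ has upper right block $\frac12Q_a(u)$. So (F1) gives $Q':=Q_a(\hat u-\hat y)\to Q$.

Put $P_1=I-Q'Q'^\top$ and $P_2=I-Q'^\top Q'$. Then
$$e_a(\hat u-\hat y)=P_1\hat vP_2+P_1(\hat e-\hat y)P_2 ,$$
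and the second term tends to $e-\Pi y$. For the first term, note that $\hat vP_2=e_a(\hat u-\hat y)-(\hat e-\hat y)P_2$ is bounded. With $\hat Q=Q_a(\hat u)\to Q$, we get $P_1\hat vP_2=(P_1\hat Q\hat Q^\top)(\hat vP_2)\to0$. ∎

### A.2 Proof of Lemma 5.1

Suppose that there is a counterexample for every $T$. Extend each one to all $k\ge0$ by imposing the recursion in (6) with zero error for $k\ge T$.

**Step 1: A stationary limit.** Record the state at time $k$ as $((\sigma_{k,i},Y_{k,i})_i,q_k)$. If singular values are allowed to range over $[0,\infty]$, these states lie in a compact metric space.

Shift the $T$-th sequence by a time chosen uniformly from $\{0,\dots,T-1\}$. Along a subsequence, the resulting processes converge in law to a stationary process indexed by $k\ge0$, and the parameters converge to some $H$ and $\alpha$. By Skorokhod's representation theorem, we may assume almost sure convergence.

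Hats now denote the shifted sequences, and letters without hats denote the limit. Define $Q_k,e_k,\Pi_k$ by (8). Each $\Pi_k$ is an orthogonal projection on $\mathcal E$. In the limit, $q_k=\sum_it_iY_{k,i}$ with $t_i\in\{0,1\}$, and $t_i=1$ whenever $\sigma_{k,i}>0$. Hence

$$
q_k-Q_k\in\operatorname{range}\Pi_k,\qquad\langle q_k,e_k\rangle=\|e_k\|_* . \tag{9}
$$

**Step 2: The chatter lies in a fixed subspace.** Fix a sample point at which convergence holds. Write
$$\hat u_k=\hat A_0+k\hat A_1+\hat y_k\qquad\text{with }\hat y_0=\hat y_1=0 .$$
By (6), $\hat y_k\to y_k$, where $\Delta^2y_k=-H((1+\alpha)q_k-\alpha q_{k-1})$.

Given $n$, choose $a>\max_{k\le n}(\|e_k\|+\|y_k\|)$. For $k\le n$, Lemma A.1 gives

$$
Q_a(\hat A_0+k\hat A_1)\to Q_k,\qquad e_a(\hat A_0+k\hat A_1)\to c_k:=e_k-\Pi_ky_k .
$$

Let $f(t)$ be an entry of $Q_a(A_0+tA_1)$, or an entry of the unit-step second difference in $t$ of $e_a(A_0+tA_1)$. By (F2), the set $\{t:f(t)>\ell\}$ has at most $N_0$ components, where $N_0$ does not depend on $A_0,A_1,a$ or $\ell$.

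Therefore no entry of $Q_k$ or of $\Delta^2c_k$ can exceed a level at $N_0+1$ times that are separated by times at which it is below that level. Since $n$ was arbitrary, every entry converges in $[-\infty,\infty]$ as $k\to\infty$.

A real stationary process $f_k$ that converges in this sense is almost surely constant. Indeed, $\arctan f_{k+1}-\arctan f_k$ tends to zero, and its law does not depend on $k$.

It follows that $Q_k\equiv Q$ and $\Pi_k\equiv\Pi$. Then
$$
\Delta^2c_k=\Delta^2e_k+\Pi H\big((1+\alpha)q_k-\alpha q_{k-1}\big) \tag{10}
$$
is a stationary process, so it too is constant in $k$.

Let $\mu=\lim\frac1n\sum_{k=1}^nq_k$, which exists by Birkhoff's theorem. For any finite stationary process, $(f_n-f_0)/n\to0$ in probability. Averaging (10) therefore identifies its constant value as $\Pi H\mu$.

Put $p_k=q_k-\mu$ and $K=\Pi H\Pi$. By (9), $p_k\in\operatorname{range}\Pi$. Thus

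$$
\Delta^2e_k=-K\big((1+\alpha)p_k-\alpha p_{k-1}\big).
$$

**Step 3: The chatter balances its own energy.** Let $v_k=e_k-e_{k-1}+\alpha Kp_{k-1}$, so that $v_{k+1}=v_k-Kp_k$. The component of $v_k$ in $\ker K$ is constant in $k$. It equals the corresponding component of $e_k-e_{k-1}$, whose averages tend to zero in probability. Hence $v_k\in\operatorname{range}K$.

Define
$$F_k=\langle p_k,e_k\rangle+\tfrac12\langle v_{k+1},K^+v_{k+1}\rangle,\qquad d_k=\langle q_{k-1}-q_k,e_{k-1}\rangle .$$
By (9), $d_k\ge0$. From time $k-1$ to time $k$, the two terms of $F$ change by
$$\langle p_k,v_k\rangle-\alpha\langle p_k,Hp_{k-1}\rangle-d_k\qquad\text{and}\qquad-\langle p_k,v_k\rangle+\tfrac12\langle p_k,Hp_k\rangle .$$
Adding these gives

$$
F_k-F_{k-1}=\tfrac12\langle p_k,Hp_k\rangle-\alpha\langle p_k,Hp_{k-1}\rangle-d_k .
$$

The process $F_k$ is finite and stationary. So the averages of $d_k$ converge in probability to the Birkhoff limit of the two bounded terms on the right. Fatou's lemma gives

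$$
\mathbb E\,d_1\ge\mathbb E\big[\tfrac12\langle p_1,Hp_1\rangle-\alpha\langle p_1,Hp_0\rangle\big]. \tag{11}
$$

**Step 4: Conclusion.** We have
$$\hat D_1=\sum_i\hat\sigma_{0,i}\big(1-\langle\hat q_1,\hat Y_{0,i}\rangle\big),$$
and every term is nonnegative. Discarding the terms with $\sigma_{0,i}=\infty$ shows that $\liminf\hat D_1\ge d_1$.

The left side of (7) is the expectation of its $k=1$ term for the shifted process. By Fatou's lemma, its upper limit is at most
$$\mathbb E\big[\tfrac12\langle q_1,Hq_1\rangle-\alpha\langle q_1,Hq_0\rangle\big]-\mathbb E\,d_1 .$$

Since $\mu$ is the conditional expectation of $q_k$ given the invariant σ-field, $\mathbb E\langle\mu,Hp_k\rangle=0$. By (11) and Jensen's inequality, the last display is at most

$$
-\big(\alpha-\tfrac12\big)\mathbb E\langle\mu,H\mu\rangle\le-\big(\alpha-\tfrac12\big)\langle\mathbb E\mu,H\,\mathbb E\mu\rangle .
$$

Finally, $\bar q=\mathbb E\hat q_1\to\mathbb E\mu$. So (7) holds for all large $T$ in the subsequence, a contradiction. ∎

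## Appendix B. Proof of Theorem 4.1

Constants in this appendix depend only on the data fixed in the theorem.

### B.1 Geometry of the River

On $\mathcal U$, define $H=P_{\rm s}\nabla^2L$ and $h=\frac12\langle\nabla L,H^+\nabla L\rangle$. The function $h$ measures the height above the river. Put $\varrho(w)=1+\mathrm{dist}(w,\mathcal M)$.

By Assumption 2.1, the nonzero eigenvalues of $H$ lie in $[7\gamma/8,2\gamma_{\max}]$. The remaining Hessian eigenvalues have modulus at most $\kappa\varrho\le\gamma/4$. Consequently

$$
|\nabla L|=O(\varrho),\qquad\nabla^2L=H+O(\kappa\varrho),\qquad P_{\rm s},H,H^+\text{ have derivatives }O(\kappa). \tag{12}
$$

**Lemma B.1.** Suppose that $\kappa\varrho(w)^2$ is below a sufficiently small constant. Then $x=\Phi(w)$ exists, and the following hold.

- (a) $|w-x|\le C\sqrt{h(w)}$.
- (b) Both $P_{\rm f}(w)\nabla L(w)$ and $\nabla(L-h)(w)$ equal $\nabla L(x)+O(\kappa\varrho^2)$.
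- (c) $(L-h)(w)=L(x)+O(\kappa\varrho^3)$.
- (d) If $|w'-w|\le1$, then $|\nabla L(\Phi(w'))-\nabla L(x)|\le C\kappa$.

*Proof.* Put $a=P_{\rm s}\nabla L$ and $\Psi(w)=w-H^+\nabla L(w)$. By (12),

$$
\nabla(P_{\rm f}\nabla L)=O(\kappa\varrho),\qquad\nabla(L-h)=P_{\rm f}\nabla L+O(\kappa\varrho^2),\qquad\nabla\Psi=P_{\rm f}+O(\kappa\varrho). \tag{13}
$$

Along $\dot\phi=-a(\phi)$, we have $\frac{d}{dt}|a|^2\le-\gamma|a|^2$ as long as $\kappa\varrho(\phi)$ is small. The path therefore has length at most $2|a(w)|/\gamma=O(\varrho(w))$. It stays in the region where this estimate holds and converges to a zero of $a$, which lies in $\mathcal M$. This proves (a).

Now integrate (13) along the path, using $P_{\rm f}\dot\phi=0$. This gives (b), (c) and $\Phi(w)=\Psi(w)+O(\kappa\varrho^2)$.

In (d), it follows that $|\Phi(w')-x|\le C$. Integrating the first estimate of (13) between these two river points completes the proof. ∎

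### B.2 One-Step Estimates

Keep the notation of Section 5, and set
$$\Lambda=\frac R{\epsilon\eta},\qquad\theta=\kappa\eta^2\Lambda .$$
Condition (3) gives

$$
\epsilon\le\epsilon\eta\le c,\qquad 1/c\le\Lambda\le1/\epsilon,\qquad\theta\le c,\qquad\kappa\eta R=\epsilon\theta .
$$

We write $o(1)$ for a quantity that tends to zero uniformly as $c\to0$, with the integers $T$ and $M$ below held fixed. Put

$$
H_k=H(w_k),\qquad b_k=\nabla L(x_k),\qquad h_k=h(w_k)/\eta^2,\qquad E_k=\|u_k\|_*+h_{k+1}.
$$

A projector applied to a vector with index $k$ is evaluated at $w_k$. Admissibility gives $|z_0|=O(R)$ and $E_0=O(\Lambda)$.

Fix a constant $C_1$. Call the run *confined up to time $n$* if $\mathrm{dist}(w_k,\mathcal M)\le C_1\eta\sqrt\Lambda$ for $k\le n+1$ and $\|u_k\|_*\le C_1\Lambda$ for $k<n$. The following estimates hold up to such a time.

**Slow variation.** Along the segments between iterates, $\kappa\varrho^2=O(\theta)$. By (12) and Lemma B.1(d), the quantities $H_k$, $H_k^+$, $P_{\rm s}(w_k)$ and $b_k$ change by $O(\kappa\eta)$ per step. Moreover,

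$$
g_{k+1}-g_k=-H_kq_k+O(\theta/\eta),\qquad|g_k|=O(\sqrt\Lambda). \tag{14}
$$

Since $\epsilon\Lambda\le1$ and $\epsilon\sqrt\Lambda=o(1)$, equation (4) gives

$$
u_k-u_{k-1}=g_k+O(1),\qquad\Delta^2u_k=-H_k\big((1+\alpha)q_k-\alpha q_{k-1}\big)+o(1). \tag{15}
$$

**The flat part of the momentum.** Multiply (4) by $\epsilon\eta$ and apply $P_{\rm f}(w_k)$. The change of projector costs $O(\kappa\eta R)=O(\epsilon\theta)$. By (14) and Lemma B.1(b),
$$P_{\rm f}z_k-b_k=\beta(P_{\rm f}z_{k-1}-b_{k-1})+O(\epsilon\theta).$$
Therefore

$$
|P_{\rm f}z_k-b_k|\le CR\beta^k+o(1), \tag{16}
$$

where this $C$ does not depend on $C_1$. We may thus fix $C_0$, also independent of $C_1$, such that for small $c$

$$
E_0\le C_0\Lambda,\qquad\|b_k\|_*\le C_0,\qquad\|P_{\rm f}u_k\|_*\le C_0\Lambda . \tag{17}
$$

**Energy.** By Lemma B.1(b) and (d),

$$
(L-h)(w_{k+1})-(L-h)(w_k)=-\eta\langle q_k,b_k\rangle+O(\eta\theta). \tag{18}
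$$

Subtracting this from the second-order expansion of $L$ gives
$$h_{k+1}-h_k=-\langle q_k,g_k\rangle+\langle q_k,b_k\rangle/\eta+\tfrac12\langle q_k,H_kq_k\rangle+o(1).$$
Pairing (4) with $q_k$ gives
$$\|u_k\|_*=\beta\|u_{k-1}\|_*-\beta D_k+\langle q_k,g_k\rangle-\alpha\langle q_k,H_kq_{k-1}\rangle+o(1).$$
So (5) holds with $H_k,b_k$ in place of $H,b$, up to an error $o(1)$. In particular, $E_k\le E_{k-1}+C$.

**Averaged energy.** Given $\delta'$, take $T$ from Lemma 5.1 with $\Gamma=2\gamma_{\max}$. Let $I=\{k_0+1,\dots,k_0+n\}$ with $n\ge c^{-1/2}$, and write $\operatorname{avg}$ for the average over $I$.

Cut $I$ into blocks of length $T$, with fewer than $T$ indices left over. Let $\bar q_k$ be the mean of $q$ over the block containing $k$, and let $\bar q_k=q_k$ at leftover indices. Put $\chi_k=|P_{\rm s}\bar q_k|$.

By (15), for small $c$ the lemma applies on each block, with $H$ frozen at the start of the block. The factor $\beta$ in front of $D_k$ costs only $O(\epsilon)$, because the bracket in (5) is bounded. With $c_1=(\alpha_--\frac12)\gamma/2$, we obtain

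$$
\frac{E_{k_0+n}-E_{k_0}}n\le\frac1\eta\operatorname{avg}\big(\langle q_k,b_k\rangle-\|z_k\|_*\big)-c_1\operatorname{avg}\chi_k^2+\delta'+o(1). \tag{19}
$$

### B.3 The Iterates Stay Near the River

We claim that $E_k\le20C_0\Lambda$ for all $k$. By Lemma B.1(a), this proves the first conclusion.

Suppose that the claim first fails at time $k_1$. Choose $C_1$ large in terms of $C_0$. An induction using $E_k\le E_{k-1}+C$, Lemma B.1(a) and $|w_{k+1}-w_k|\le\sqrt d\,\eta$ shows that the run is confined up to time $k_1+1$, and that $E_k\le30C_0\Lambda$ for $k\le k_1$.

Let $k_0<k_1$ be the last time with $E_{k_0}\le10C_0\Lambda$, and take $I=\{k_0+1,\dots,k_1\}$. Since $E$ rises by $O(1)$ per step, the length of $I$ is at least a constant multiple of $\Lambda$.

Put $\Xi=\operatorname{avg}\langle q_k,P_{\rm s}u_k\rangle$ and $J_k=\langle u_{k-1},H_k^+g_k\rangle$. By (14) and (15),
$$J_{k+1}-J_k=2h_k-\langle q_k,P_{\rm s}u_k\rangle+o(\Lambda),\qquad|J_k|=O(\Lambda^{3/2}).$$
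Hence $\operatorname{avg}h_{k+1}=\Xi/2+o(\Lambda)$. By (2) and (17), we also have $|\operatorname{avg}\|u_k\|_*-\Xi|\le C_0\Lambda$.

Since $\operatorname{avg}E_k\ge10C_0\Lambda$, it follows that $\Xi\ge5C_0\Lambda$. This has two consequences.

First, $\operatorname{avg}\|z_k\|_*\ge4C_0R$. So the first term on the right of (19) is negative.

Second, $P_{\rm s}u_k$ varies by $o(\Lambda)$ on each block, so
$$\Xi=\operatorname{avg}\langle\bar q_k,P_{\rm s}u_k\rangle+o(\Lambda)\le30C_0\Lambda\operatorname{avg}\chi_k+o(\Lambda).$$
Thus $\operatorname{avg}\chi_k\ge1/7$ for small $c$.

Take $\delta'=c_1/100$. Then (19) gives $E_{k_1}<E_{k_0}$, a contradiction. This proves the claim, and the run is confined for all time.

### B.4 The Speed Along the River

Fix a large integer $M$ and a small $\delta'$. It suffices to treat an interval $I$ with $k_0\ge(\log R)/\epsilon$ and $M/\epsilon\le n\le3M/\epsilon$, since longer intervals can be cut into such pieces.

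Write $b=b_{k_0}$ and $G=G(x_{k_0})$. Since $\kappa\eta n=o(1)$, the quantities $b_k$, $H_k$, $P_{\rm f}(w_k)$ and $P_{\rm f}(x_k)$ are within $o(1)$ of their values at $x_{k_0}$. Projecting a vector of the unit ball from one of these flat spaces to another moves it by $o(1)$. In particular, $G(x_k)=G+o(1)$.

Let $\tilde q=\operatorname{avg}q_k$. By (18) and Lemma B.1(c),
$$L(x_{k_0})-L(x_{k_0+n})=\eta n\big(\langle\tilde q,b\rangle+o(1)\big).$$
It remains to compare $\langle\tilde q,b\rangle$ with $G$.

**Step 1: The upper bound.** Summing (14) gives $H(x_{k_0})\tilde q=o(1)$. Since $\|\tilde q\|\le1$, it follows that
$$\langle\tilde q,b\rangle\le G+o(1). \tag{20}$$

**Step 2: Block averages point along the river.** Let $\xi_k=|P_{\rm f}z_k-b|$. By (16), $\xi_k=O(1)$ and $\operatorname{avg}\xi_k\le C/M+o(1)$. Testing $z_k$ against the flat projection of a maximizer in the definition of $G$ gives
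$$\|z_k\|_*\ge G-C\xi_k-o(1). \tag{21}$$
Insert (20) and (21) into (19), and use $\eta\ge1$ and $E_{k_0}/n\le C/M$. This gives
$$\operatorname{avg}\chi_k^2\le C(\delta'+1/M)+o(1).$$

**Step 3: Block averages nearly attain the maximum in (2).** Let $\omega_k=\|u_k\|_*-\langle\bar q_k,u_k\rangle\ge0$. By (2), for all $j$ and $k$,

$$
0\le\langle q_k-q_j,u_k\rangle\le\langle q_k-q_j,u_k-u_j\rangle . \tag{22}
$$

For $1\le t\le T$, summation by parts and (15) give
$$\sum_{k:\ k,\,k+t\in I}\langle q_{k+t}-q_k,u_{k+t}-u_k\rangle\le Ct^2(n+\sqrt\Lambda).$$
Here the interior terms involve $u_{k+t}-2u_k+u_{k-t}=O(t^2)$, and the $2t$ boundary terms are each $O(t\sqrt\Lambda)$.

Therefore $\operatorname{avg}\omega_k\le CT^2$. Since $\epsilon\eta\le c$, we get $\epsilon\eta\operatorname{avg}\omega_k=o(1)$.

**Step 4: The lower bound.** We have
$$\langle\bar q_k,P_{\rm f}z_k\rangle=\langle\bar q_k,z_k\rangle-\langle P_{\rm s}\bar q_k,z_k\rangle\ge(1-\chi_k)\|z_k\|_*-\epsilon\eta\,\omega_k .$$
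If $\chi_k\le1$, this and (21) give
$$\langle\bar q_k,b\rangle\ge G-C(\chi_k+\xi_k)-\epsilon\eta\,\omega_k-o(1).$$
If $\chi_k>1$, the same inequality holds for large $C$ because $b$ is bounded. Averaging gives
$$\langle\tilde q,b\rangle\ge G-C\sqrt{\delta'+1/M}-o(1),$$
where $C$ does not depend on $T$ or $M$.

Choose $\delta'$ and $M$ in terms of $\delta$, and then choose $c$. Together with (20), this proves the second conclusion. ∎

## Appendix C. Proof of Theorem 4.2

### C.1 Reduction to a Scalar Recursion

Set all entries of $w_0$ and $m_0$ other than the two distinguished ones to zero. They remain zero, and $\mathrm{msign}$ acts on the two distinguished entries as the ordinary sign. Write

$$
w^1_k-w^2_k=2\eta Y_k,\qquad m_k=(1+\epsilon\eta V_k,\ 1-\epsilon\eta V_k),\qquad B=\frac1{\epsilon\eta}.
$$

This form of $m_k$ is preserved, and (1) becomes

$$
V_{k+1}=\beta V_k+Y_k,\qquad U_k=V_{k+1}+\alpha(V_{k+1}-V_k),\qquad Y_{k+1}=Y_k-s_k .
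$$

Here $s_k=1$ if $U_k>B$, $s_k=-1$ if $U_k<-B$, and $s_k=0$ if $|U_k|<B$. The sum $w^1+w^2$ decreases by $2\eta$ when $s_k=0$ and is otherwise unchanged.

We will construct periodic solutions for which these inequalities are strict. For a fixed sequence of signs, a small change of the initial state changes every $z_k$ by a uniformly small amount. Nearby states in the plane therefore have the same signs and the same speed. This gives the assertion about open sets.

### C.2 Items 1 and 2

**Item 1.** Take $Y_k=(-1)^k/2$ and $V_{k+1}=Y_k/(1+\beta)$. Then $U_k=(1+2\alpha)Y_k/(1+\beta)$, and the hypothesis gives $|U_k|>B$. This is a trajectory of speed zero. It is $\eta$-admissible, because $|m_0|^2\le2+\eta^2/2<\eta^2$ and its squared distance from the river is $\eta^2/2$.

**A family of long cycles.** Let $\rho=1-2\alpha\in(0,1]$. Take integers $T\ge1$ and $0\le S\le T$, and put $p=T+S$. We claim that if

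$$
\epsilon T^2\le\rho/16,\qquad|4B/T-S|<\rho/2, \tag{23}
$$

then there is a trajectory with
$$s_k=1\ \ (0\le k<T),\qquad s_k=0\ \ (T\le k<p),\qquad s_{k+p}=-s_k .$$
Its speed is $2\eta S/p$.

Set $Y_k=T/2-\min\{k,T\}$ for $0\le k\le p$, and $Y_{k+p}=-Y_k$. Let $V$ be the solution of its recursion with $V_{k+p}=-V_k$.

Let $V^0,U^0$ be the same quantities with $\beta$ replaced by $1$. Then $V_0^0=(S-1)T/4$ and $|V_k^0|\le pT/4$. Moreover,

$$
U^0_k=\frac{(S-1)T}4+\begin{cases}\frac12(k+1)(T-k)+\alpha\big(\frac T2-k\big),&0\le k<T,\\[3pt]-\frac T2(k-T+\alpha),&T\le k<p.\end{cases}
$$

The first expression is concave in $k$ and the second is linear. Checking the endpoints gives
$$U_k^0\ge\frac{(S+\rho)T}4\quad(0\le k<T),\qquad|U_k^0|\le\frac{(S-\rho)T}4\quad(T\le k<p).$$

The difference $W=V-V^0$ satisfies $W_{k+1}=\beta W_k-\epsilon V_k^0$ and $W_{k+p}=-W_k$. Hence $|W_k|\le\epsilon p^2T/4\le\epsilon T^3$, and
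$$|U_k-U_k^0|\le2\epsilon T^3\le\rho T/8 .$$
By (23), $|B-ST/4|<\rho T/8$. So all the required inequalities hold strictly, which proves the claim.

Since $|V_0|\le T^2$, we have $|m_0|^2\le2+\eta^2/128$. The squared distance from the river is $\eta^2T^2/2<\eta^2/\epsilon$. The initial state is therefore $\eta$-admissible for $\eta\ge2$.

**Item 2.** The speed never exceeds $2\eta$, so we may assume that $\eta\ge6400\rho^{-4}$. Put $T_1=\sqrt{\rho/(16\epsilon)}$.

If $T_1<1$, then $\epsilon\eta>4$ and item 1 applies.

If $T_1\ge1$ and $4B<\rho\lfloor T_1\rfloor/2$, take $T=\lfloor T_1\rfloor$ and $S=0$. Then (23) holds and the speed is zero.

In the remaining case, $4B\ge\rho T_1/4$. Take $S=\lceil4B/T_1\rceil$ and $T=\lfloor4B/S\rfloor\le T_1$. Then $S\le20B/(\rho T_1)$, so
$$\frac{S^2}{4B}\le\frac{1600}{\rho^3\eta}\le\frac\rho4 .$$
In particular $4B/S\ge4$, and hence $T\ge2B/S$. Therefore
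$$0\le\frac{4B}T-S<\frac ST\le\frac{3200}{\rho^3\eta}\le\frac\rho2 .$$
Thus (23) holds, and the speed is at most $2\eta S/T\le6400\rho^{-3}$.

### C.3 Items 3 and 4

Let $\alpha=0$ and $m_0=0$. The reduction still applies, now with $V_0=0$ and with the threshold $B$ at step $k$ replaced by $(1-\beta^{k+1})B$.

**Item 3.** Take a cycle with $S=0$ from Section C.2. Use $T=\lfloor1/(4\sqrt\epsilon)\rfloor$ if $\epsilon\le1/16$, and the cycle of item 1, with $T=1$, otherwise. The hypothesis $\eta>64/\sqrt\epsilon$ ensures that this cycle exists.

We claim that $|U_k|\ge U_{T-1}$ everywhere on the cycle. By Chebyshev's sum inequality and $\beta^i+\beta^{T-i}\le1+\beta^T$,

$$
(1+\beta^T)U_{T-1}=\sum_{i<T}\beta^i\Big(i+1-\frac T2\Big)\le\frac12\sum_{i<T}\beta^i\le\frac{T(1+\beta^T)}{2(1+\beta)} .
$$

Thus $U_0=T/2-\beta U_{T-1}\ge U_{T-1}$. Between these two indices, $U_{k+1}-U_k=\beta(U_k-U_{k-1})-1$, so once $U$ decreases it continues to decrease. This proves the claim.

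Now keep $Y_0$ and start from $m_0=0$. As long as the signs agree with those of the cycle, the new value of $U_k$ is $U_k'=U_k+\beta^{k+1}U_{T-1}$. Hence
$$s_kU_k'\ge(1-\beta^{k+1})U_{T-1}>(1-\beta^{k+1})B .$$
By induction the signs agree forever, and the speed is zero.

**Item 4.** Take $Y_0=1/4$. Consider the sign sequence made of runs of lengths $1,2,3,\dots$, in which run $n$ has sign $(-1)^{n-1}$. Run $n$ begins with $Y=(-1)^{n-1}(2n-1)/4$.

Let $U_k^0=\sum_{j\le k}Y_j$. At the $i$-th step of run $n$, where $1\le i\le n$,

$$
(-1)^{n-1}U_k^0=\frac{i(2n+1-2i)-\lfloor n/2\rfloor}4\ge\frac n8 .
$$

The sum of $U^0$ over run $n$ is $(-1)^{n-1}n^3/12+O(n^2)$. All partial sums through run $n$ are therefore $O(n^3)$. Summation by parts gives
$$U_k-U_k^0=-\epsilon\sum_{j<k}\beta^{k-1-j}U_j^0=O(\epsilon n^3).$$

The threshold is at most $(k+1)/\eta\le n^2/\eta$. So the trajectory follows this sign sequence while $n\le c'\min\{\eta,\epsilon^{-1/2}\}$, for an absolute constant $c'>0$.

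During that time $w^1+w^2$ is constant. At $k=n(n+1)/2$, the loss has increased by $\eta^2\big((2n+1)^2-1\big)/16=\eta^2k/2$. ∎

## Appendix D. Proof of Theorem 4.4

**Step 1: Boundedness.** In this step, constants may depend on all parameters. By (5), $E_k-E_{k-1}\le C-\epsilon\|u_{k-1}\|_*$. By (4), $|g_k|\le|u_k|+|u_{k-1}|+C$.

If $E_{k-1}$ is sufficiently large, then so is $\|u_{k-1}\|_*+\|u_k\|_*$, and hence $E_{k+1}<E_{k-1}$. Thus $E_k$, $u_k$ and $P_{\rm s}w_k$ are bounded.

Below, $\operatorname{avg}$ is the average over $1\le k\le N$, and we omit errors that vanish as $N\to\infty$. Sequences are zero at negative indices. Write $|x|_H^2=\langle x,Hx\rangle$.

**Step 2: Local averages point along the river.** For $0<t<1$, let $p_k^t=\sum_{n\ge1}t^{n-1}q_{k-n}$. Squaring $p_{k+1}^t=tp_k^t+q_k$ gives

$$
2t\operatorname{avg}\langle q,Hp^t\rangle=(1-t^2)\operatorname{avg}|p^t|_H^2-\operatorname{avg}|q|_H^2 . \tag{24}
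$$

Put $r=\frac{\alpha-1}{\alpha+1}<\beta$ and $\beta_1=1-(1+\alpha)\epsilon\in[0,\beta]$. With weights $\pi_n=(1-r)r^{n-1}$, define
$$\bar u_k=\sum_{n\ge1}\pi_nu_{k-n},\qquad\bar q_k=\sum_{n\ge1}\pi_nq_{k-n}=(1-r)p_k^r .$$

Differencing (4) gives

$$
u_k-u_{k-1}=\beta(u_{k-1}-u_{k-2})-H\big((1+\alpha)q_{k-1}-\alpha q_{k-2}\big). \tag{25}
$$

We have $u_k-\bar u_k=\sum_{n\ge0}r^n(u_{k-n}-u_{k-n-1})$ and the partial fraction identity
$$\frac{1+\alpha-\alpha\zeta}{(1-\beta\zeta)(1-r\zeta)}=\frac1{\beta-r}\Big(\frac{\beta_1}{1-\beta\zeta}+\frac1{1-r\zeta}\Big).$$
It follows that, up to a term that decays exponentially in $k$,
$$(\beta-r)(u_k-\bar u_k)=-H(\beta_1p_k^\beta+p_k^r).$$

By (2), $\operatorname{avg}\langle q,u-\bar u\rangle\ge0$. Together with (24) for $t=\beta$, this gives
$$\operatorname{avg}\langle q,Hp^r\rangle\le-\beta_1\operatorname{avg}\langle q,Hp^\beta\rangle\le\tfrac12\operatorname{avg}|q|_H^2 .$$
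Now (24) for $t=r$ gives
$$\operatorname{avg}|\bar q|_H^2\le(1-r)\Gamma_*=\frac{2\Gamma_*}{1+\alpha}. \tag{26}$$

**Step 3: Local averages nearly attain the maximum in (2).** Since $\|Hq_k\|_*\le\Gamma_*$, equation (25) gives $\limsup\epsilon\|u_k-u_{k-1}\|_*\le(1+2\alpha)\Gamma_*$. Using (25) again,
$$\limsup\|\Delta^2u_k\|_*\le4(1+\alpha)\Gamma_* .$$

Let $\omega_k=\|u_k\|_*-\langle\bar q_k,u_k\rangle$. By (22) and summation by parts,

$$
\operatorname{avg}\omega_k\le4(1+\alpha)\Gamma_*\sum_{n\ge1}\pi_nn^2\le2(1+\alpha)^3\Gamma_* . \tag{27}
$$

**Step 4: Conclusion.** Let $s_k\in\ker H$ be nearest to $\bar q_k$ in the spectral norm, and put $\chi_k=\|\bar q_k-s_k\|\le1$. Since $P_{\rm f}z_k\to b$, we have $\|z_k\|_*\ge G-o(1)$, and
$$\langle s_k,b\rangle=\langle s_k,z_k\rangle+o(1)\ge(1-\chi_k)G-\epsilon\eta\,\omega_k-o(1).$$

By the Hahn–Banach theorem, there is $b^\sharp$ with $\|b^\sharp\|_*=G$ and $b^\sharp-b\perp\ker H$. Then
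$$\langle\bar q_k,b^\sharp\rangle\ge(1-2\chi_k)G-\epsilon\eta\,\omega_k-o(1).$$

By Step 1, $L(w_k)=\langle b^\sharp,w_k\rangle+O(1)$. The speed is therefore $\eta\liminf\operatorname{avg}\langle\bar q_k,b^\sharp\rangle$. By (26) and the Cauchy–Schwarz inequality,
$$\operatorname{avg}\chi_k\le\sqrt{\frac{2\Gamma_*}{\gamma_*(1+\alpha)}} .$$
Combining this with (27) proves the theorem. ∎
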